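# Tracking Performance Limitation of Networked Control Systems with Colored Gaussian Noise and a Finite-Capacity Return Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a plant is driven through a bandwidth-limited channel with colored Gaussian noise, its nonminimum phase zeros add a noise term to the optimal cost of tracking a Brownian motion. This paper studies how far that term can be reduced if the actuator reports to the controller over a discrete memoryless link of capacity $R$. All causal encoders and controllers are allowed. The plant is square, has an integrator in each channel and no imaginary zeros, and its output is measured exactly. The term vanishes once $R$ reaches $R_c$, the sum of the real parts of the nonminimum phase zeros. The main results concern $R<R_c$. For a single zero $z$, the term is multiplied by exactly $1-R/z$, whatever the noise and the fixed delay of the link. For any number of zeros, it equals $(2\lambda+o(1))(R_c-R)$ as $R\uparrow R_c$, uniformly over links, where $\lambda$ is the least eigenvalue of an explicit Gramian. Two examples illustrate the results.

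## I. Introduction

Communication constraints limit what feedback can achieve. Stabilization requires a data rate [1] or a signal-to-noise ratio [2], [3] that depends on the unstable poles. Over a noisy link, Shannon capacity decides almost sure stabilizability of an undisturbed plant [4]. For moments of a disturbed plant, the reliability of the link matters as well [5].

Nonminimum phase (NMP) zeros limit performance even without a network [6], [7]. Guan, Chen, Feng and Li [8] studied the tracking of a Brownian motion through a bandwidth-limited channel with colored Gaussian noise, using linear two-parameter controllers. Their optimal cost is the sum of a reference term $J_U^*$ and a noise term $J_V^*$. The plant zeros enter $J_V^*$ because they prevent the controller from reconstructing the channel noise from the output. It is therefore natural to ask what a few bits per second from the actuator are worth.

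Control with side information has been studied through Bode integrals [9] and through directed information. The closest results are those of Kostina and Hassibi [10] and of Sabag, Tian, Kostina and Hassibi [11], extended to partially informed encoders in [12]. They compute, in discrete time, the least directed information compatible with a given quadratic cost. This is a lower bound on the bit rate, and variable-length codes over a noiseless, instantaneous link come within an additive constant of it [13].

In this paper, we add a return link to the loop of [8] and obtain lower bounds that actual codes meet, over every discrete memoryless link and at every fixed delay. Under the assumptions of Section II:

- Theorem 1 gives lower and upper bounds at all capacities. They coincide at $R=0$ and for $R\ge R_c$. For one NMP zero they coincide everywhere.
- Theorem 2 gives, for any number of zeros, the exact slope at which the cost reaches its floor. For the index of [8], a minimum phase channel filter, and distinct zeros that are not poles, the slope is determined by a Pick matrix.

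The value $R_c$ is what the data-rate theorem suggests for the inverse plant, and the lower bound is an information balance in the spirit of [10], [11], [14]. The main contribution is the matching construction below $R_c$. Its ingredients are modulo coding with decoder side information [15], used for control in [16], random coverings [17], and the threshold behavior of sparse Gaussian estimation [18].

Section II gives the model and three lemmas. Section III contains the results, Section IV the examples, and Section V the conclusions.

## II. Preliminaries

We write $|e|_\Omega^2=e^T\Omega e$ and $(a)_+=\max(a,0)$. The closed Euclidean unit ball is $\mathbb B$, logarithms are natural, and
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E f(t)\,dt .$$
The plant, the forward channel and the reference are
$$y=Pu_c,\qquad u_c=Fu+HV\dot w,\qquad r=Uw_r .$$
Here $w,w_r$ are independent standard Brownian motions in $\mathbb R^l$, and $U,V$ are positive diagonal matrices. We assume the following throughout.

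**(A1)** $P,F,H$ are $l\times l$, real rational, strictly proper and invertible. $F$ and $H$ are stable. In $\operatorname{Re}s\ge0$, $H$ has no zero, and no zero of $F$ is a pole of $P$.

**(A2)** $P$ has no imaginary zero, and $P^{-1}(s)\to0$ as $s\to0$. Its zeros in $\operatorname{Re}s>0$, with multiplicity, are $z_1,\dots,z_m$, where $m\ge1$.

The plant may be unstable, and $F$ may be NMP. Put $R_c=\sum_i\operatorname{Re}z_i$. Stacking minimal realizations, with $x=(x_P,x_F,x_H)$, gives
$$dx=(A_0x+B_0u)\,dt+E_0\,dw,\qquad y=C_0x,\qquad u_c=C_cx. \tag{1}$$
The pair $(A_0,B_0)$ is stabilizable and $(C_0,A_0)$ is detectable. The state $x(0)$ is independent of $(w,w_r)$ and is zero-mean Gaussian with a positive definite covariance, however small. A *transient* is a linear function of $x(0)$ whose coefficients decay exponentially in time.

There is a matrix $X$ with $A_0X=0$, $C_0X=I$ and $C_cX=0$. Its plant block is $\lim_{s\to0}(sI-A_P)^{-1}B_PP^{-1}(s)$, which exists by (A2) and observability, and its other blocks vanish. We put $\tilde x=x-Xr$.

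The first lemma isolates the part of the state that the output does not reveal.

**Lemma 1.** There are real matrices $Z,A,C$, with $(C,A)$ observable and $A$ having the eigenvalues $z_1,\dots,z_m$, such that
$$A_0Z=ZA+E_0C,\qquad C_0Z=0,\qquad A+A^T=C^TC, \tag{2}$$
and the following statements hold.

(a) There are causal linear functions $\hat x,\nu$ of $(y,u)$ and transients $\rho_1,\rho_2$ such that
$$x=\hat x+Z\xi+\rho_1,\qquad d\nu=(C\xi+\rho_2)\,dt+dw,\qquad d\xi=A\xi\,dt-C^Td\nu. \tag{3}$$
The processes $\xi,\nu$ are Gaussian and do not depend on $u$, and $\mathbb E\,\xi\xi^T\to I$.

(b) The state $x(0)$ has linear coordinates $(\theta,\theta')$, with $\theta=\xi(0)$, such that $\rho_1,\rho_2$ depend only on $\theta'$. The process $\xi-e^{At}\theta$, and the output $y^0$ obtained with $u=0$, are causal functions of $\theta'$ and
$$Y(t)=w(t)+\int_0^tCe^{As}\theta\,ds .$$

(c) Some stable filter driven by $u_c$ has an output $\chi$ such that $\chi-\xi$ is a causal function of $(y,u)$ plus a transient.

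*Proof.* The system $(A_0,E_0,C_0)$ is square and invertible. Its invariant zeros are the zeros of $P$ and $H$ and the poles of $F$. Let $\mathcal V$ be the limit of
$$\mathcal V_0=\ker C_0,\qquad \mathcal V_{k+1}=\mathcal V_k\cap A_0^{-1}(\mathcal V_k+\operatorname{im}E_0).$$
For such a system, $E_0$ is injective, $\mathcal V\cap\operatorname{im}E_0=0$, $A_0\mathcal V\subset\mathcal V\oplus\operatorname{im}E_0$, and the induced map on $\mathcal V$ has the invariant zeros as eigenvalues [19].

Choose a complement of $\mathcal V$ containing $\operatorname{im}E_0$, and split $\mathcal V$ into stable and antistable parts. Then (1) becomes
$$
\begin{aligned}
dx_1&=(A_{11}x_1+B_1u)\,dt+E_1\,d\tilde w, & d\tilde w&=(C\zeta+C_sx_s)\,dt+dw,\\
\dot x_s&=A_sx_s+A_{s1}x_1+B_su, & \dot\zeta&=A\zeta+A_{z1}x_1+B_zu,
\end{aligned}
$$
with $A_s$ Hurwitz. Let $Z$ embed the coordinate $\zeta$. Detectability makes $(C,A)$ observable, so we may choose a basis in which $\int_0^\infty e^{-A^Tt}C^TCe^{-At}dt=I$. This gives (2).

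If $u$ and $x$ modulo $\mathcal V_k$ are known, left differentiation gives $A_0x$ modulo $\mathcal V_k+\operatorname{im}E_0$, and hence $x$ modulo $\mathcal V_{k+1}$. Thus $x_1$ and $\tilde w$ are causal functions of $(y,u)$. Let $\hat x_s,\hat\zeta$ start from zero and obey the equations of $x_s,\zeta$, with $C^Td\nu$ added to $d\hat\zeta$, where
$$d\nu=d\tilde w-(C\hat\zeta+C_s\hat x_s)\,dt .$$
Then $x_s-\hat x_s=e^{A_st}x_s(0)$, and (3) holds with $\hat x=(x_1,\hat x_s,\hat\zeta)$ and $\xi=\zeta-\hat\zeta$. By (2),
$$d\xi=-A^T\xi\,dt-C^T\rho_2\,dt-C^Tdw . \tag{4}$$
Its limiting covariance is $I$, which proves (a).

Take $\theta'=(x_1(0),x_s(0))$. The process $\xi-e^{At}\theta$ starts from zero and satisfies (4) with $Y$ in place of $w$. Hence it and $\nu$ are causal functions of $(\theta',Y)$. When $u=0$, $\hat x$ solves a linear equation driven by $\nu$, and $y^0=C_0\hat x$. This proves (b).

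Put $C_1=C_cZ$. If $Av=zv$ and $v\neq0$, then (2) gives $C_1v=-H(z)VCv\ne0$. So $A^T\Lambda+\Lambda A=C_1^TC_1$ has a positive definite solution. Define $\chi$ by $\Lambda\dot\chi=-A^T\Lambda\chi+C_1^Tu_c$, $\chi(0)=0$. By (3), $e=\Lambda(\chi-\xi)$ satisfies
$$de=-A^Te\,dt+C_1^TC_c(\hat x+\rho_1)\,dt+\Lambda C^Td\nu,$$
which proves (c). ∎

By (2), $|e^{At}v|$ is nondecreasing in $t$ for every $v$, and $\operatorname{tr}C^TC=2R_c$.

**Lemma 2** (Duncan [20]). Let $dY=f(t)\theta\,dt+dw$ on a bounded interval, with $f$ deterministic and continuous and $\theta$ square integrable. Suppose the increments of $w$ are independent of $(\theta,\mathcal F)$, where $\mathcal F$ is a $\sigma$-field. Then
$$I(\theta;Y\mid\mathcal F)=\frac12\int\mathbb E\big|f(t)\big(\theta-\mathbb E[\theta\mid\mathcal F,\,Y(s),s\le t]\big)\big|^2dt .$$

**Lemma 3.** Let $N>16$ and $\mathcal E=e^{-AN}\mathbb B$. Let $\mathcal B\subset\mathbb B$ be finite and nonempty, with
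$$|e^{AN}(\beta-\beta')|>2\quad\text{for distinct }\beta,\beta'\in\mathcal B. \tag{5}$$
Then the torus $\mathbb R^m/N\mathbb Z^m$ can be covered by $M$ translates of $\mathcal B+2\mathcal E$, where
$$\ln M\le NR_c-\ln|\mathcal B|+O(\ln N).$$
The implied constant depends only on $A$.

*Proof.* We use the random covering argument of [17]. Take a maximal set $\mathcal N$ of points of the torus whose translates of $\mathcal E/2$ are disjoint. Then $\mathcal N+\mathcal E$ is the whole torus, and comparing volumes gives $\ln|\mathcal N|=O(N)$.

By (5), a uniformly random translate of $\mathcal B+\mathcal E$ contains a given point with probability $v=|\mathcal B|e^{-NR_c}\operatorname{vol}(\mathbb B)/N^m$. With positive probability, $M=\lceil(1+\ln|\mathcal N|)/v\rceil$ independent translates cover $\mathcal N$. Adding $\mathcal E$ to each of them covers the torus. ∎

## III. Tracking Performance Limitations

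A *return link* $\mathcal L$ is a memoryless channel with finite alphabets. It accepts a symbol $\mathsf a_j$ at time $j\tau$ and delivers $\mathsf b_j$ to the controller after a fixed delay $\tau_d\ge0$. Its capacity is $R=\tau^{-1}\max I(\mathsf a;\mathsf b)$ nats per second.

The encoder may use $x(0)$, the past of $w$ and $r$, earlier link outputs, and an independent random seed shared with the controller. The encoders constructed below use only the past of $u_c$.

The controller is any causal function of $y$, $r$, the seed and the delivered symbols. The loop must be well posed, meaning that it can be solved for $u$ as a causal function of $y^0$ and the same remaining data. A design is *admissible* if, in addition, $\sup_t\mathbb E|\tilde x|^2$ and $\langle|u|^2\rangle$ are finite.

For $0\le\epsilon<1$ and $\delta\ge0$, the performance index is
$$J=\big\langle(1-\epsilon)|r-y|^2+\epsilon|u_c|^2+\delta|u|^2\big\rangle .$$
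The index of [8] has $\delta=0$, while $\delta>0$ also charges for channel input power. Let $J^*(\mathcal L)$ be the infimum over admissible designs.

Put $Q=(1-\epsilon)C_0^TC_0+\epsilon C_c^TC_c$. For $\delta>0$, let $\Pi$ be the stabilizing solution of
$$A_0^T\Pi+\Pi A_0+Q=\Pi B_0B_0^T\Pi/\delta,$$
and let $K=B_0^T\Pi/\delta$. For $\delta=0$, let $\Pi$ be the monotone limit of these solutions. Define
$$J_\infty=\operatorname{tr}(E_0^T\Pi E_0)+\operatorname{tr}(UX^T\Pi XU),\qquad \Omega=Z^T(A_0^T\Pi+\Pi A_0+Q)Z\succeq0 .$$
For $\delta>0$, Itô's formula applied to $\tilde x^T\Pi\tilde x$ gives, for every admissible design,
$$J=J_\infty+\delta\langle|u+K\tilde x|^2\rangle,\qquad\text{and}\qquad \delta|KZe|^2=|e|_\Omega^2\ \text{ for all }e. \tag{6}$$
Thus $J_\infty$ is the optimal cost when the whole state is measured. Finally, put
$$\Delta(\mathcal L)=J^*(\mathcal L)-J_\infty,\qquad G=\int_0^\infty e^{-A^Tt}\Omega e^{-At}dt,\qquad G'=\int_0^\infty e^{-At}\Omega e^{-A^Tt}dt,$$
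and let $\lambda=\lambda_{\min}(G)$ and $\lambda'=\lambda_{\max}(G')$.

**Theorem 1.** Under (A1) and (A2), every return link of capacity $R$ satisfies
$$\max\big\{2\lambda(R_c-R)_+,\ \operatorname{tr}\Omega-2\lambda'R\big\}\ \le\ \Delta(\mathcal L)\ \le\ \Big(1-\frac R{R_c}\Big)_+\operatorname{tr}\Omega. \tag{7}$$

The upper bound and Theorem 2 use the same construction. By (3), once $\nu$ is known, $\xi$ evolves deterministically and expands. Fine digits of its present value therefore matter only later, and they can be sent well in advance.

A *window code* of length $N>16$ and cost $D$ consists of a set $\mathcal B$ as in Lemma 3 and an estimator $\hat\beta(t)\in\mathbb B$ that is causal in the observation
$$dY^\circ=\big[Ce^{At}(\beta+\eta)+f(t)\big]dt+dw,\qquad0\le t\le N. \tag{8}$$
For all deterministic $\beta\in\mathcal B$, $\eta\in3\mathcal E$ and $f$ with $\|f\|_{L_2}\le1/N$, it must satisfy
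$$\mathbb E\int_0^N\big|e^{At}(\beta+\eta-\hat\beta(t))\big|_\Omega^2\,dt\le D .$$

**Lemma 4.** There is a constant $k_0$, independent of the code and the link, with the following property. Assign to each window code the pair
$$\Big(R_c-\frac{\ln|\mathcal B|-k_0\ln N}{N},\ \ \frac{D+k_0}{N}\Big). \tag{9}$$
If $(R_1,\Delta_1)$ is a convex combination of such pairs and of $(0,\operatorname{tr}\Omega)$, then $\Delta(\mathcal L)\le\Delta_1$ whenever $R>R_1$. Also, $\Delta(\mathcal L)\le\operatorname{tr}\Omega$ for every link.

*Proof.* We first construct an estimate $\check\xi$ of $\xi$. After an arbitrarily small change, the weights of the combination are the time fractions in a periodic pattern of windows. The pair $(0,\operatorname{tr}\Omega)$ corresponds to idle windows, on which $\check\xi=0$. These need no link, and their mean cost tends to $\operatorname{tr}\Omega$ by Lemma 1(a).

*Encoding.* Let $L$ be a large multiple of the period. At each time $t_0\in\{0,L,2L,\dots\}$, the encoder prepares all windows in $[t_0+L+\tau_d,\ t_0+2L+\tau_d)$. For a window starting at $s$, it forms $\varphi=e^{A(s-t_0)}\chi(t_0)$. By (3) and Lemma 1(c),
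$$\varphi=\xi(s)+\varphi_0+\rho,$$
where the controller knows $\varphi_0$ at time $s$, and $\rho\to0$ in mean square as $t_0\to\infty$.

The encoder selects a translate $\varphi_1+\mathcal B+2\mathcal E$ from Lemma 3 that contains $\varphi$ modulo $N\mathbb Z^m$. It sends the indices for all these windows as one codeword during $[t_0,t_0+L)$. For a suitable $k_0$ their total rate is below $R$. By the channel coding theorem [21], the maximal error probability tends to zero as $L\to\infty$. Choose $L$ so that it is at most $e^{-N^2}$ for each length $N$ in use.

*Decoding.* The controller takes $\psi(s)$ to be the representative of $\varphi_1-\varphi_0$ in $[-N/2,N/2)^m$. It then solves $d\psi=A\psi\,dt-C^Td\nu$, feeds $d\nu-C\psi\,dt$ to the estimator of the window code, and sets
$$\check\xi(s+t)=\psi(s+t)+e^{At}\hat\beta(t).$$
In all cases,
$$\xi(s+t)-\check\xi(s+t)=e^{At}\big(\xi(s)-\psi(s)-\hat\beta(t)\big). \tag{10}$$

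Call the window *good* if its index is decoded correctly, $|\xi(s)|\le N/4$, $\rho\in\mathcal E$, and $\|\rho_2\|_{L_2[s,s+N]}\le1/N$. In that case $\xi(s)-\beta-\eta\equiv\psi(s)$ modulo $N\mathbb Z^m$ for some $\beta\in\mathcal B$ and $\eta\in3\mathcal E$. The left side has norm at most $N/4+4<N/2$, so the congruence is an equality. The estimator therefore sees (8) with $f=\rho_2$.

The good event and the variables $\beta,\eta,\rho_2$ are independent of the increments of $w$ after $s$. Hence this event contributes at most $D$ to $\mathbb E\int|\xi-\check\xi|^2_\Omega\,dt$ over the window.

For all late windows, the complementary event has probability $O(e^{-k_1N^2})$ with $k_1>0$, because $\xi$ is Gaussian. By (10), $|\xi-\check\xi|\le e^{\|A\|N}(|\xi(s)|+O(N))$. By the Cauchy–Schwarz inequality, that event contributes at most a constant independent of $N$, which we include in $k_0$. Thus $\langle|\xi-\check\xi|_\Omega^2\rangle\le\Delta_1$, up to the small change of weights, and $\mathbb E|\xi-\check\xi|^2$ is bounded. Neither bound depends on the control.

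*Control.* For $\delta>0$, take $u=-K(\hat x-Xr+Z\check\xi)$. Then $u+K\tilde x=KZ(\xi-\check\xi)+K\rho_1$. Since $A_0-B_0K$ is Hurwitz, the design is admissible, and (6) gives the claim. For $\delta=0$, use the same code with the gain for a small positive $\delta$. The index is nondecreasing in $\delta$, and $J_\infty$ and $\Omega$ are continuous at $\delta=0$, so the claim follows in the limit. ∎

*Proof of Theorem 1.* For the upper bound, take $\mathcal B=\{0\}$ and $\hat\beta=0$. This window code has cost $9\|\Omega\|\int_0^\infty\|e^{-At}\|^2dt$, independent of $N$. Its pair (9) tends to $(R_c,0)$, and Lemma 4 gives the bound.

For the lower bound, first let $\delta>0$ and fix an admissible design. Let $\mathcal G_t$ be generated by $\theta'$, the seed, the whole path of $r$, the path of $Y$ up to $t$, and all $\mathsf b_j$ with $j\tau\le t$. By Lemma 1, $u(t)$ and $\tilde x(t)-Z\xi(t)$ are $\mathcal G_t$-measurable.

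Let $\Sigma(t)$ and $S(t)$ be the second moment matrices of $\xi(t)-\mathbb E[\xi(t)|\mathcal G_t]$ and $\mathbb E[\xi(t)|\mathcal G_t]$. Along a subsequence of the horizons $T=n\tau$, their time averages converge to some $\bar\Sigma$ and to $\bar S=I-\bar\Sigma$. By (6),
$$J-J_\infty\ge\operatorname{tr}(\Omega\bar\Sigma). \tag{11}$$

Consider the information about $\theta$ acquired on $[0,T)$, given $\theta'$, $r$ and the seed. At time $T$ the vector $\xi(T)-e^{AT}\theta$ is known, and $\xi(T)$ has bounded covariance. With $h$ denoting differential entropy, the information is therefore at least
$$h(\theta\mid\theta')+\ln\det e^{AT}-h(\xi(T))\ge R_cT-O(1).$$
On the other hand, each link symbol contributes at most $R\tau$, and Lemma 2 gives the contribution of $Y$ between symbols. By the chain rule, the information is at most $RT+\frac12\int_0^T\operatorname{tr}(C\Sigma C^T)\,dt$. Hence
$$\operatorname{tr}(C\bar\Sigma C^T)\ge2(R_c-R),\qquad\operatorname{tr}(C\bar SC^T)\le2R. \tag{12}$$

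The error covariance of $\theta$ is nonincreasing, so $\Sigma(t+s)\preceq e^{As}\Sigma(t)e^{A^Ts}$. By (4) and the conditional Jensen inequality, $S(t+s)\succeq e^{-A^Ts}S(t)e^{-As}+o(1)$ as $t\to\infty$. Averaging over $t$ and then letting $s\downarrow0$ gives
$$A\bar\Sigma+\bar\Sigma A^T\succeq0,\qquad A^T\bar S+\bar SA\succeq0 .$$
By (2), the traces of these two matrices are the left sides of (12). Since $\Omega=A^TG+GA=AG'+G'A^T$,
$$
\begin{aligned}
\operatorname{tr}(\Omega\bar\Sigma)&=\operatorname{tr}G(A\bar\Sigma+\bar\Sigma A^T)\ge2\lambda(R_c-R)_+,\\
\operatorname{tr}\Omega-\operatorname{tr}(\Omega\bar\Sigma)&=\operatorname{tr}G'(A^T\bar S+\bar SA)\le2\lambda'R .
\end{aligned}
$$
Together with (11), this proves the lower bound. For $\delta=0$, fix the design, use $\langle|u|^2\rangle<\infty$, and let $\delta\downarrow0$. ∎

**Corollary 1.** Suppose $P$ has a single NMP zero $z$. Then every return link satisfies
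$$J^*(\mathcal L)=J_\infty+(1-R/z)_+\operatorname{tr}\Omega .$$
The infimum $\mathcal P(\mathcal L)$ of $\langle|u|^2\rangle$ over admissible designs satisfies
$$\mathcal P(\mathcal L)=\mathcal P_\infty+(1-R/z)_+(\mathcal P_0-\mathcal P_\infty),$$
where $\mathcal P_0$ and $\mathcal P_\infty$ are its values with no link and with the state measured.

*Proof.* Here $A=z$ and $2\lambda z=\Omega$, so the bounds in (7) coincide. Every admissible design has finite $J$, so $\mathcal P(\mathcal L)=\lim_{\delta\to\infty}J^*(\mathcal L)/\delta$. This gives the second formula. ∎

**Corollary 2.** Let $\delta=0$ and $0<\epsilon<1$. Suppose that $F$ has no zero in $\operatorname{Re}s\ge0$, and that the $z_i$ are distinct and are not poles of $P$. Let $K_P$ be the optimal state feedback gain of the plant for the cost $(1-\epsilon)|y|^2+\epsilon|u_c|^2$, and put
$$\Phi(s)=\sqrt\epsilon\,\big(I+K_P(sI-A_P)^{-1}B_P\big).$$
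Choose $c_i\ne0$ with $P(z_i)H(z_i)Vc_i=0$, and put $o_i=\Phi(z_i)H(z_i)Vc_i$ and
$$O=[o_1\ \cdots\ o_m],\qquad\Gamma_c=\Big[\frac{c_i^Hc_j}{\bar z_i+z_j}\Big],\qquad\Gamma_o=\Big[\frac{o_i^Ho_j}{\bar z_i+z_j}\Big].$$
Then $J_\infty$ does not depend on $F$, $H$ or $V$, and
$$\operatorname{tr}\Omega=\operatorname{tr}(O\Gamma_c^{-1}O^H),\qquad\lambda=\max\{t:\Gamma_o-t\Gamma_c\succeq0\}>0. \tag{13}$$
In particular, $J^*(\mathcal L)=J_\infty$ if and only if $R\ge R_c$.

*Proof.* Let $\Pi_P$ be the Riccati solution associated with $K_P$, and let $\bar\Pi=\operatorname{diag}(\Pi_P,0,0)$. Then $\bar\Pi B_0=0$ and
$$A_0^T\bar\Pi+\bar\Pi A_0+Q=D_0^TD_0,\qquad D_0x=\sqrt\epsilon\,(u_c+K_Px_P).$$
For $\delta>0$, the matrix $\Pi-\bar\Pi$ is therefore the stabilizing Riccati solution for the state weight $D_0^TD_0$.

The system $(A_0,B_0,D_0)$ is stabilizable, square and invertible. Its invariant zeros are the eigenvalues of $A_P-B_PK_P$, the zeros of $F$ and the poles of $H$, all of which lie in $\operatorname{Re}s<0$. For such a system the Riccati solution tends to zero as $\delta\downarrow0$ [6], [22]. Hence $\Pi=\bar\Pi$ at $\delta=0$. Since $\bar\Pi E_0=0$, the statement about $J_\infty$ follows.

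Scale the eigenvectors $v_i$ of $A$ so that $Cv_i=c_i$. By (2), $Zv_i=-(z_iI-A_0)^{-1}E_0c_i$, so $D_0Zv_i=-o_i$. Consequently
$$[v_i^Hv_j]=\Gamma_c,\qquad[v_i^H\Omega v_j]=O^HO,\qquad[v_i^HGv_j]=\Gamma_o,$$
which gives the formulas in (13). Finally, $\Phi(z_i)$ and $H(z_i)$ are invertible, so $o_i\neq0$. Thus $\Gamma_o$ is the Gram matrix of the linearly independent functions $o_ie^{-z_it}$, and $\lambda>0$. ∎

*Remark 1.* The first quantity in (13) is the least value of $\|\Psi\|_2^2$ over $\Psi\in H_2$ with $\Psi(z_i)c_i=o_i$. This is the minimization that defines the noise term $J_V^*$ in [8], while $J_\infty$ is the noise-free optimum $J_U^*$. So, in the setting of Corollary 2, no nonlinear or time-varying controller improves on $J_U^*+J_V^*$ without a return link, and no return link lowers the cost below $J_U^*$.

With several zeros, the two sides of (7) generally have different slopes at $R_c$. The next theorem shows that the lower bound has the correct one.

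**Theorem 2.** Assume (A1) and (A2). For every $\kappa>0$ there is $R_\kappa<R_c$ such that every return link with $R_\kappa<R\le R_c$ satisfies
$$2\lambda(R_c-R)\le\Delta(\mathcal L)\le(2\lambda+\kappa)(R_c-R).$$
The number $R_\kappa$ does not depend on the alphabets, transition probabilities, symbol period or delay of the link. Moreover, the upper bound in (7) is an equality for all links if and only if $GC^T=\lambda C^T$.

*Proof.* We construct a window code that saves rate by leaving a sparse binary sequence for the controller to recover from the plant output.

Let $g$ be a unit eigenvector of $G$ for $\lambda$, and choose $\mu>0$ with $\|e^{-At}\|=O(e^{-\mu t})$. The function $q(t)=|e^{At}g|$ is nondecreasing, $q(0)=1$, and $q(t)$ is at least a constant times $e^{\mu t}$ for $t\ge0$. For $b\ge1$ and $t\geq0$ we have $b^2q^2\ge b^2+q^2-1$, so
$$\|\Omega\|\int_0^\infty q^2e^{-b^2q^2/2}\,dt\le k_2e^{-b^2/2}, \tag{14}$$
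with $k_2$ independent of $b$.

Fix $0<\alpha<1/2$ and $a>2/\alpha$, and put $p=e^{-(1-2\alpha)^2a^2/2}$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\alpha,a$ fixed, uniformly in the digit index and in $\beta,\eta,f$. Let $N=n(n+1)$ and
$$\mathcal B=\Big\{a\sum_{i=1}^nd_i\,e^{-inA}g:\ d_i\in\{0,1\},\ \sum_id_i=\lfloor pn\rfloor\Big\}.$$
For large $n$ we have $a\sum_{k\ge1}\|e^{-knA}\|\le1$, so $\mathcal B\subset\mathbb B$. If two digit sequences first differ at index $i$, then
$$|e^{AN}(\beta-\beta')|\ge|e^{inA}(\beta-\beta')|\ge a-1>2 .$$
Thus (5) holds, and
$$\ln|\mathcal B|=\ln\binom n{\lfloor pn\rfloor}\ge\tfrac12(1-2\alpha)^2npa^2-o(n). \tag{15}$$

*The estimator.* Digit $i$ is estimated at the times $in+t$ with $|t|\le n/2$. Let $Y_i$ be the observation (8), in this local time, after the earlier decided digits have been subtracted. By (2),
$$\ell(t)^2:=\int_{-n/2}^t|Ce^{As}g|^2ds=q(t)^2-q(-n/2)^2 .$$
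Put $\hat d_i=0$ for $t<0$. For $0\le t\le n/2$, put $\hat d_i=1$ if
$$\frac1{\ell(t)}\int_{-n/2}^t(Ce^{As}g)^T\,dY_i(s)>(1-\alpha)\,a\,q(t), \tag{16}$$
and $\hat d_i=0$ otherwise. The decision is frozen at $t=n/2$. The estimator is $\hat\beta=a\sum_i\hat d_ie^{-inA}g\in\mathbb B$.

*Its cost.* First consider an ideal version that uses the true earlier digits. On the $i$th interval its error is
$$a(d_i-\hat d_i)e^{At}g+O(e^{-\mu n/2}),$$
where the remainder comes from later digits and from $\eta$.

The statistic in (16) is then Gaussian with variance one and mean $ad_iq(t)+o(1)$, uniformly for $0\le t\le n/2$. Indeed, $|\ell(t)-q(t)|\le q(-n/2)$, and the remainder and $f$ have $L_2$ norm $o(1)$. For large $n$, the probability of a wrong decision at a time $t\ge0$ is therefore at most
$$e^{-\alpha^2a^2q(t)^2/8}\ \ \text{if }d_i=1,\qquad e^{-(1-3\alpha/2)^2a^2q(t)^2/2}\ \ \text{if }d_i=0. \tag{17}$$

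The times $t<0$ cost at most $a^2d_i\,g^TGg+o(1)=a^2d_i\lambda+o(1)$. By (14) and (17), the expected cost of the whole interval is at most
$$a^2d_i\big(\lambda+k_2e^{-\alpha^2a^2/8}\big)+k_2a^2e^{-(1-3\alpha/2)^2a^2/2}+o(1).$$
The two end intervals of the window, each of length $n/2$, cost $O(1)$.

The actual estimator agrees with the ideal one unless some frozen decision of the ideal one is wrong. By (17), this has probability at most $n\exp(-k_3e^{\mu n})$ with $k_3>0$. The cost never exceeds $e^{O(n^2)}$, so this event contributes $o(1)$. Summing over the digits, we may take
$$D=npa^2(\lambda+e_a)+o(n),\qquad e_a=k_2e^{-\alpha^2a^2/8}+k_2e^{-[(1-3\alpha/2)^2-(1-2\alpha)^2]a^2/2}. \tag{18}$$

*The slope.* Let $(R_1,\Delta_1)$ be the pair (9) of this code. By (15) and (18), $R_1<R_c$ for large $n$, and
$$\frac{\Delta_1}{R_c-R_1}\le\frac{2(\lambda+e_a)}{(1-2\alpha)^2}+o(1).$$
Since $e_a\to0$ as $a\to\infty$, this ratio is below $2\lambda+\kappa$ if we take $\alpha$ small, then $a$ large, then $n$ large. None of these choices involves the link. Combining this pair in Lemma 4 with the pairs tending to $(R_c,0)$ proves the upper bound, with $R_\kappa=R_1$. The lower bound is part of Theorem 1.

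It follows that the upper bound in (7) is always an equality exactly when $\operatorname{tr}\Omega=2\lambda R_c$. By (2),
$$\operatorname{tr}\Omega-2\lambda R_c=\operatorname{tr}C(G-\lambda I)C^T .$$
Since $G-\lambda I\succeq0$, this vanishes if and only if $GC^T=\lambda C^T$. ∎

*Remark 2.* For a scalar plant in the setting of Corollary 2, take $c_i=1$. By Pick's theorem, $\lambda^{-1/2}$ is the least $H_\infty$ norm of a function with the values $1/o_i$ at the points $z_i$. Thus an $H_2$ interpolation problem gives the size of the noise term, and an $H_\infty$ problem gives the slope at which it disappears.

## IV. Numerical Studies

The values below are evaluated from the formulas above. We take $F=3/(s+3)$, $H=4/(s+4)$, $\epsilon=1/2$, $\delta=0$, $U=1$ and $V=0.8$, which are parameters used in [8].

Consider first $P=(s-2)/(s(s+1))$, a plant from [8]. Here
$$\Phi(s)=\frac{s^2+\sqrt6\,s+2}{\sqrt2\,s(s+1)},\qquad J_\infty=\frac{1+\sqrt6}4,$$
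and Corollaries 1 and 2 give
$$J^*(\mathcal L)\approx0.862+1.877\,(1-R/2)_+ .$$

| Capacity (bit/s) | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $J^*(\mathcal L)$ | 2.740 | 2.089 | 1.438 | 0.862 |

A link of three bits per second, with any fixed delay, removes more than two thirds of the cost. A faster link gains nothing further.

Consider next
$$P=\frac{(s-1)(s-2)}{s(s+1)(s+2)},\qquad\Phi(s)=\frac{s+1}{\sqrt2\,s}.$$
Now $R_c=3$, $o_1^2=0.8192$, $o_2^2=0.32$ and $\operatorname{tr}\Omega=1.6896$. By (13), $\lambda$ is the smaller root of $\lambda^2-2.0608\lambda+0.262144=0$. Near $R_c$, the cost therefore rises by $2\lambda\approx0.272$ per unit of missing capacity. This is less than half of the slope $0.563$ of the upper bound in (7). It is also well below the values $2o_1^2\approx1.638$ and $2o_2^2=0.64$ associated with the two zeros separately.

## V. Conclusions

Under (A1) and (A2), the part of the tracking limit caused by noise hidden behind NMP plant zeros can be traded against return capacity. For one zero the exchange is exactly linear. For several zeros its slope at $R_c$ is $2\lambda$. In both statements, the link matters only through its Shannon capacity.

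For several zeros, the curve at intermediate capacities is in general only bounded here, and we do not know whether it depends on the delay. The codes also rely on an exact model, a noise-free output measurement and high numerical precision. The effect of sensor noise and finite precision remains to be studied.
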